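Claude

*Autonomous unpublished manuscript*

Pitt's probabilistic algorithm for weighted vertex cover produces a cover whose expected weight is at most twice optimal. We show that on every weighted graph, with any fixed order of the edges, the weight is less than twice optimal with probability greater than 1/e, and that no larger constant is possible. We also settle Pitt's conjecture on iterating the algorithm. On $n$ vertices, the worst case factor for the best of $T$ runs is $2-(1+o(1))\sqrt{8\ln T/n}$, with probability tending to one, provided that $T\to\infty$ and $\ln T=o(n)$. Examples show that there is no constant probability of meeting the expected factor if edges may be selected adaptively, or if they have three or more vertices.

# The Worst Case Success Probability of Pitt's Vertex Cover Algorithm

## 1 Introduction

Pitt [9] proposed covering a weighted graph by scanning its edges and taking one endpoint of each uncovered edge, with probability inversely proportional to its weight. He proved an expected factor of two. Bar-Yehuda [1] extended the method to other covering problems, and Tang and Zhang [12] showed that no online algorithm for arriving edges has a better expected factor. Pitt left two matters open. He conceded that his algorithm is less reliable than deterministic ones, without saying by how much. He also conjectured that the best of several runs achieves a factor $2-f(n)$ on $n$ vertices, while doubting that $f$ could match the $\log\log n/(2\log n)$ of Bar-Yehuda and Even [2]. Both matters concern the distribution of the weight of the cover. For unweighted graphs this is controlled by a binomial distribution, and Kulik and Shachnai [7] have analyzed much more general unweighted branching rules. For weighted graphs, the only earlier bound we know on the probability of a factor below $\alpha$ is $(\alpha-2)/(\alpha-1)$, from Markov's inequality. This says nothing when $\alpha\le2$.

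Here we find the worst case probability for fixed edge orders, exactly when $\alpha\ge 2$ and with the exact exponential rate when $1<\alpha<2$. The main step reduces every graph to a complete bipartite one. It builds on the proof of Gaffke's conjecture by Vlassis and Thomas [13], whose theorem led to the solution of Feige's $1/e$ conjecture on sums of independent random variables [3, 8]. From [13] we take two ideas: weighting a chain of sets by probabilities for sums of exponential variables, and using log-concavity to keep certain coefficients nonnegative. Their theorem requires independence, which in our setting means disjoint edges. The new ingredient is an inequality that handles edges sharing endpoints in any pattern.

## 2 Definitions

Throughout, $G=(V,E)$ has at least one edge, and each vertex has a weight $w(v)>0$. We write $w(F)$ for the total weight of a set $F$, $F+x$ for $F\cup\{x\}$, and $OPT$ for the least weight of a vertex cover.

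**Algorithm W** (Pitt). Start with $S=\emptyset$. While some edge is uncovered, select an uncovered edge $(u,v)$ and *flip* it: put $u$ in $S$ with probability $w(v)/(w(u)+w(v))$, and otherwise put $v$ in $S$.

The vertex put in $S$ is *taken*. From now on $S$ denotes the output. The order is *fixed* if, as in [9], the edges are listed in advance and the first uncovered one is always selected. It is *adaptive* if the selection may depend on earlier flips. In either case a flip spends the same expected weight on each endpoint, and so $E(w(S))\le2\,OPT$.

Let $C$ and $D$ be disjoint nonempty lists of vertices. In the *duel* of $C$ and $D$, the first untaken members of the two lists are flipped against each other until one list is exhausted. This is algorithm W on a complete bipartite graph in lexicographic order. Let $\psi(C,D)$ be the probability that $C$ is the list exhausted. The symbols $\xi_v,\xi',\dots$ will denote independent exponential variables of mean 1. Kaminsky, Luks and Nelson [5] observed that

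$$\psi(C,D)=\Pr\Big[\sum_{u\in C}w(u)\xi_u<\sum_{v\in D}w(v)\xi_v\Big].\tag{1}$$

Indeed, give each vertex $v$ the lifetime $w(v)\xi_v$, and let the two current vertices age until one expires. By lack of memory, the outcomes are distributed as the flips are.

We use two standard facts about log-concave densities. They are closed under convolution, and if $f$ is a positive one, then $f(z+s)/f(z)$ is nonincreasing in $z$ for each $s\ge0$.

## 3 Unweighted Graphs

The unweighted case needs little beyond Pitt's own argument. We include it for comparison, and because it supplies an example for Section 5.

**Theorem 1** *Let all weights be 1, and let the order be fixed or adaptive. Then $\Pr[|S|<2\,OPT]\ge1/2$. On the graph $K_{k,k}$, for $0<\epsilon<1$,*
$$\Pr[|S|<(2-\epsilon)OPT]\le2e^{-\epsilon^2k/4}.$$

Fix an optimal cover, of size $k$. Each flip takes one of its vertices with conditional probability at least $1/2$, and $k$ such flips end the run. So the chance of ending within $2k-1$ flips is at least the chance of $k$ or more heads in $2k-1$ fair tosses, which is $1/2$.

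On $K_{k,k}$ each flip is a fair choice between the two sides, and the run ends only when one side has been chosen $k$ times. By Hoeffding's inequality, a given side is chosen that often in $\lfloor(2-\epsilon)k\rfloor$ flips with probability at most $\exp(-2(\epsilon k/2)^2/(2k))$. □

## 4 Weighted Graphs

Weights make matters worse. Let $\alpha\ge2$. Join each of $k$ vertices of weight 1 to a vertex $y$ of weight $(\alpha-1)k$ and to a vertex $z$ of weight $\alpha k$. List the edges at $y$ first. Here $OPT=k$, and if $y$ survives its $k$ flips the output is optimal. Otherwise $S$ contains $y$, together with either $z$ or all the unit vertices, so $w(S)\ge\alpha k$. For $\alpha=2$ the chance of success is $(1+1/k)^{-k}$, which decreases to $1/e$. No graph is worse than this one.

**Theorem 2** *Let $\alpha\ge2$, and let the weighted graph $G$ have an optimal cover with at most $k$ vertices. For every fixed order,*
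$$\Pr[w(S)<\alpha\,OPT]\ \ge\ \Big(1+\frac1{(\alpha-1)k}\Big)^{-k}\ >\ e^{-1/(\alpha-1)}.$$
*The example above attains the first bound for every $k$ and $\alpha$.*

Making $y$ slightly heavier shows that the bound is also best possible for the event $w(S)\le\alpha\,OPT$. The theorem rests on a comparison with duels.

**Theorem 3** *Let $C$ be a vertex cover of the weighted graph $G$, and let $\mathcal U$ be a nonempty family of nonempty subsets of $V\setminus C$. For every fixed order,*
$$\Pr[S\setminus C\notin\mathcal U]\ \ge\ \min_{D\in\mathcal U}\psi(C,D).$$

We first deduce Theorem 2. Let $C$ be optimal. If $w(S)\ge\alpha\,OPT$, then $w(S\setminus C)\ge(\alpha-1)w(C)$. Hence for every $\alpha>1$,

$$\Pr[w(S)<\alpha\,OPT]\ \ge\ \min\{\psi(C,D): D\subseteq V\setminus C,\ w(D)\ge(\alpha-1)w(C)\},\tag{2}$$

where an empty minimum is 1. By the inequality of arithmetic and geometric means, it is enough to show that

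$$\psi(C,D)\ \ge\ \prod_{u\in C}\Big(1+\frac{w(u)}{w(D)}\Big)^{-1}\qquad\text{whenever } w(D)\ge w(C).\tag{3}$$

If $D$ is a single vertex, Equation 1 gives equality. We reduce to that case by shifting weight within $D$. The sign of the change is decided by the location of a mode, a method used in [10, 11]. (The weaker bound $\psi\ge1/e$ also follows from Grünbaum's centroid inequality [4].)

Let $f$ be the density of a sum $\sum c_i\xi_i$ of at least three terms, with nonzero real coefficients. It is log-concave and continuously differentiable. Let $f_i$ be the density after a further independent copy of $c_i\xi_i$ is added. Comparing Fourier transforms gives

$$f=f_i+c_if_i',\qquad zf(z)=\sum_i c_if_i(z).\tag{4}$$

Differentiating the second identity gives $f+zf'=\sum_i(f-f_i)$. Let $z^*$ be a point where $f$ is largest. Then the numbers $\lambda_i=1-f_i(z^*)/f(z^*)$ sum to 1. They are nonnegative, since $f_i$ is an average of translates of $f$. Therefore

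$$z^*=\sum_i c_i(1-\lambda_i)\ \ge\ \sum_i c_i-\max_i c_i.\tag{5}$$

Now write $\psi(C,D)=\Pr[Y>0]$, where $Y=\sum_Dw(v)\xi_v-\sum_Cw(u)\xi_u$ has mean at least 0. Suppose $|D|\ge2$. Let $b_1$ be the largest weight in $D$, and $b_2$ the weight of another member. We have $E(\xi\,\chi(\xi))=E(\chi(\xi+\xi'))$ for bounded measurable $\chi$, so $\partial\psi/\partial b_j$ is the density of $Y+b_j\xi'$ at 0. Let $f$ be the density of $Y+b_1\xi'+b_2\xi''$. By the first identity in (4),

$$\frac{\partial\psi}{\partial b_1}-\frac{\partial\psi}{\partial b_2}=(f+b_2f')(0)-(f+b_1f')(0)=(b_2-b_1)f'(0).$$

By (5), $f$ is largest at a point $z^*\ge E(Y)+b_2>0$, and so $f'(0)\ge0$. Thus $\psi$ does not increase as we move weight continuously from $b_2$ to $b_1$, until $b_2$ vanishes. Repeating this leaves one vertex in $D$. This proves (3), and so Theorem 2 follows from Theorem 3. □

We turn to Theorem 3. The plan is to work backward through the list of edges, keeping track of the probability of failure as a function of the current set $S$. We measure such a function by a longest path in a directed cube, and show that the flip of an edge leaving $C$ cannot make the longest path longer.

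Put $B=V\setminus C$. Since $\psi(C,D)$ increases with $D$, we may assume that $\mathcal U$ is closed under taking supersets within $B$. Let $\Gamma$ be an independent normal variable of mean 0 and variance $\sigma^2>0$; it serves only to make all densities positive and smooth. For $F\subseteq V$ let

$$Z_F=\Gamma+\sum_{x\in F\cap C}w(x)\xi_x-\sum_{x\in F\cap B}w(x)\xi_x .$$

Let $f_F$ be the density of $Z_F$, which is log-concave. Put $g(F)=f_F(0)$ and $\pi(F)=\Pr[Z_F>0]$.

Form a directed graph whose nodes are the subsets of $V$. For each set $I$ and each $x\notin I$ there is one arc. It is $I+x\to I$ if $x\in C$, and $I\to I+x$ if $x\in B$. This graph is acyclic, and every node lies on a path from $C$ to $B$. We call $I$ the *base* of the arc, and define its *mass* by

$$m(I,x)=w(x)\,g(I+x)=\begin{cases}\int_{-\infty}^0f_I(z)e^{z/w(x)}\,dz,&x\in C;\\[4pt] \int_0^{\infty}f_I(z)e^{-z/w(x)}\,dz,&x\in B.\end{cases}\tag{6}$$

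Each integral is the probability that the term for $x$ changes the sign of $Z_I$. Hence the mass of any arc $F\to F'$ equals $\pi(F)-\pi(F')$.

Given a real function $h$ on subsets of $V$, assign each arc the length $m(I,x)h(I)$. Let $\Lambda(h)$ be the greatest length of a path from $C$ to $B$. For an edge $e=(u,v)$ of $G$, define

$$(P_eh)(F)=\begin{cases}\dfrac{w(v)\,h(F+u)+w(u)\,h(F+v)}{w(u)+w(v)},&\text{if }u,v\notin F;\\[6pt] h(F),&\text{otherwise.}\end{cases}$$

If the fixed order is $e_1,\dots,e_M$, then $E(h(S))=(P_{e_1}\cdots P_{e_M}h)(\emptyset)$. Call an edge *crossing* if it joins $C$ to $B$. All other edges lie inside $C$. We will show that

$$\Lambda(P_eh)\le\Lambda(h)\qquad\text{for every crossing edge }e\text{ and every }h.\tag{7}$$

Assume this for now. Call $h$ *monotone* if $h(F)\le h(F')$ for each arc $F\to F'$. A crossing edge $(u,v)$ with $u\in C$ preserves monotonicity. Indeed, on sets avoiding $u$ and $v$ the new function is an average of two monotone functions, and its value at $F$ lies between $h(F+u)$ and $h(F+v)$. For an edge $e$ inside $C$ and monotone $h$, we have $P_eh\le h$.

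Let $h(F)$ be 1 if $F\cap B\in\mathcal U$, and 0 otherwise. This function is monotone. Let $h^*$ be obtained from $P_{e_1}\cdots P_{e_M}h$ by omitting the edges inside $C$. Each $P_e$ preserves pointwise inequalities, so backward induction gives

$$\Pr[S\setminus C\in\mathcal U]\le h^*(\emptyset),\qquad \Lambda(h^*)\le\Lambda(h).$$

Choose any $u\in C$ and $v\in B$. Some path from $C$ to $B$ contains $\{u\}\to\emptyset\to\{v\}$, and both of these arcs have base $\emptyset$. Since $h^*\ge0$,

$$\Lambda(h^*)\ge\big(\pi(\{u\})-\pi(\{v\})\big)\,h^*(\emptyset).$$

Next consider a path of positive length for $h$, and let $F$ be the tail of its first arc of positive length. The tail and the base of an arc have the same intersection with $B$, so $D=F\cap B$ is in $\mathcal U$. The masses from $F$ onward sum to $\pi(F)-\pi(B)\le\pi(C\cup D)$. Altogether,

$$\big(\pi(\{u\})-\pi(\{v\})\big)\Pr[S\setminus C\in\mathcal U]\le\max_{D\in\mathcal U}\pi(C\cup D).$$

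As $\sigma\to0$, the first factor tends to 1, and $\pi(C\cup D)$ tends to $1-\psi(C,D)$ by Equation 1. This is Theorem 3.

It remains to prove (7). Let $e=(u,v)$ with $u\in C$ and $v\in B$, let $h$ be arbitrary, and put

$$h'=P_eh,\qquad p=\frac{w(v)}{w(u)+w(v)},\qquad q=1-p.$$

Call $\Phi$ a *potential* for $h$ if $\Phi(F)-\Phi(F')$ is at least the length of $F\to F'$ for every arc. Take $\Phi(F)$ to be the greatest length of a path from $F$ to $B$. This is a potential with $\Phi(C)-\Phi(B)=\Lambda(h)$. It suffices to find a potential for $h'$ with the same values at $C$ and $B$.

Call $F$ *open* if it contains neither $u$ nor $v$. For open $F$ put

$$\delta_F=m(F,u)+m(F,v)=\pi(F+u)-\pi(F+v),\qquad\mu_F=\frac{m(F,v)}{\delta_F},$$

$$\Phi'(F)=\mu_F\,\Phi(F+u)+(1-\mu_F)\,\Phi(F+v).$$

On all other sets, which include $C$ and $B$, put $\Phi'=\Phi$. Note that the same operation applied to $\pi$ returns $\pi$, because $\pi(F)-\pi(F+v)=\mu_F\delta_F$.

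For open $F$, the two arcs $F+u\to F+u+v\to F+v$ have bases $F+u$ and $F+v$. Their masses are $w(v)g(F+u+v)$ and $w(u)g(F+u+v)$. These sum to $\delta_F$, so they equal $p\delta_F$ and $q\delta_F$. Therefore

$$\Phi(F+u)-\Phi(F+v)\ \ge\ \delta_F\,h'(F).\tag{8}$$

We now check that $\Phi'$ is a potential for $h'$. There are three kinds of arc.

*Neither end is open.* Nothing has changed.

*One end is open.* The arc is $F+u\to F$ or $F\to F+v$, with $F$ open. The required inequality is (8) multiplied by $1-\mu_F$ or by $\mu_F$, respectively.

*Both ends are open.* Let the arc be $F\to F'$, where $\{F,F'\}=\{I,J\}$ and $J=I+x$. We claim first that $\mu_F\ge\mu_{F'}$. We have $f_J(z)=E(f_I(z+w(x)\xi))$ if $x\in B$, and $f_J(z)=E(f_I(z-w(x)\xi))$ if $x\in C$. In both cases log-concavity of $f_I$ shows that $f_{F'}/f_F$ is nonincreasing. Let $\rho$ be its value at 0. By (6), $m(F',v)\le\rho\,m(F,v)$ and $m(F',u)\ge\rho\,m(F,u)$, which proves the claim.

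Whether $J=F$ or $J=F'$, the definition of $\Phi'$ gives the identity

$$\begin{aligned}\Phi'(F)-\Phi'(F')={}&\mu_J\,[\Phi(F+u)-\Phi(F'+u)]\\&+(1-\mu_J)\,[\Phi(F+v)-\Phi(F'+v)]\\&+(\mu_F-\mu_{F'})\,[\Phi(I+u)-\Phi(I+v)].\end{aligned}\tag{9}$$

The first two brackets are at least $m(I+u,x)h(I+u)$ and $m(I+v,x)h(I+v)$. Put
$$c=w(x)\,(w(u)+w(v))\,g(J+u)\,g(J+v)/\delta_J.$$
Then

$$\begin{aligned}\mu_J\,m(I+u,x)&=\frac{w(v)g(J+v)}{\delta_J}\,w(x)g(J+u)=pc,\\ (1-\mu_J)\,m(I+v,x)&=\frac{w(u)g(J+u)}{\delta_J}\,w(x)g(J+v)=qc.\end{aligned}$$

These coefficients are in exactly the ratio of the algorithm's coin, so the first two terms of (9) total at least $c\,h'(I)$. Applying (8) and the claim to the third term, we get

$$\Phi'(F)-\Phi'(F')\ \ge\ \big(c+(\mu_F-\mu_{F'})\delta_I\big)\,h'(I).$$

Finally, Equation 9 with $\pi$ in place of $\Phi$ reads $m(I,x)=c+(\mu_F-\mu_{F'})\delta_I$. So the right side above is the length of the arc for $h'$. This proves (7). □

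## 5 Iterating the Algorithm

Below a factor of two, the probability of success must depend on the size of the graph, as $K_{k,k}$ shows. Let $p_n(\alpha)$ be the infimum of $\Pr[w(S)<\alpha\,OPT]$ over weighted graphs with at most $n$ vertices and over fixed orders. For $1<\alpha<2$ put

$$r=\alpha-1,\qquad \ell=\ln\frac1r,\qquad\tau=\frac{\ell}{1-r},\qquad\kappa=\tau-1-\ln\tau .$$

**Theorem 4** *For $n\ge3$ and $1<\alpha<2$,*
$$e^{-\kappa n-\ell\sqrt n-1}\ \le\ p_n(\alpha)\ \le\ e^{-\kappa n+2\ell}.$$

Thus for fixed $\alpha$, the number of runs needed in the worst case is $e^{\kappa n+O(\sqrt n)}$. For $\alpha=3/2$ the base $e^\kappa$ is about $1.0615$.

Both bounds come from the function $\varphi(x)=\ell x+\ln(1-(1-r)x)$ on $[0,1]$. It is concave, vanishes at both ends, and satisfies $\varphi'\le\ell$. Its maximum is $\kappa$, attained at the point $x^*\in(0,1)$ where $1-(1-r)x^*=1/\tau$. In particular $0<\kappa\le\ell$.

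For the upper bound let $N=n-1$, $k=\lfloor x^*N\rfloor$ and $x=k/N$. Then $N\varphi(x)\ge N\kappa-\ell\ge n\kappa-2\ell$. If $k=0$, this shows that the claimed bound is at least 1. Otherwise let $C$ have $k$ vertices of weight $1/k$, let $D$ have $N-k$ vertices of weight $r/(N-k)$, and let $z$ have weight 2. Join all of $C$ to all of $D+z$, so that $OPT=1$. Order the edges so that the duel of $C$ and $D$ comes first.

If $D$ is exhausted, then $w(S)\ge r+1=\alpha$. Each flip of the duel takes a vertex of $C$ with probability

$$p(x)=\frac{rx}{1-(1-r)x}.$$

So the probability of success is at most $\Pr[X\ge k]$, where $X$ is binomial with parameters $N$ and $p(x)$. This is at most $r^kE(r^{-X})=e^{-N\varphi(x)}$, as required.

For the lower bound, (2) lets us consider a duel with $w(D)\ge r\,w(C)$ and fewer than $n$ flips. Let $P$ be the distribution of its outcomes, and let $Q$ be the distribution when the weights in $C$ are multiplied by $r$. Let $A$ be the event that $C$ is exhausted. By (3), $Q(A)\ge1/e$.

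If a flip takes its vertex of $C$ with probability $x$ under $Q$, it does so with probability $p(x)$ under $P$. Its contribution to $\ln(Q/P)$ is $\ln(1-(1-r)x)$, plus $\ell$ if that vertex is taken. Under $Q$ this has conditional mean $\varphi(x)\le\kappa$ and conditional variance at most $\ell^2/4$. Hence $\ln(Q/P)\le\kappa n+\Delta$, where $\Delta$ is a sum of martingale differences with $E_Q(\Delta^2)\le n\ell^2/4$. By the Cauchy–Schwarz inequality, $E_Q(\Delta\mid A)\le\sqrt{e\,n\ell^2/4}\le\ell\sqrt n$. Jensen's inequality now gives

$$P(A)=Q(A)\,E_Q(P/Q\mid A)\ \ge\ e^{-1}e^{-\kappa n-\ell\sqrt n}.\qquad\square$$

Pitt's conjecture follows, together with the best possible function $f$.

**Theorem 5** *Let $T=T(n)\to\infty$ with $\ln T=o(n)$, let $\epsilon_n=\sqrt{8\ln T/n}$, and fix $0<\eta<1$. The following hold with probability tending to 1 as $n\to\infty$.*

*(a) On any weighted graph with $n$ vertices and any fixed order, the best of $T$ independent runs has weight less than $(2-(1-\eta)\epsilon_n)OPT$. The convergence is uniform over graphs and orders.*

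*(b) On the unweighted graph $K_{k,k}$ with $k=\lfloor n/2\rfloor$, all $T$ runs have weight at least $(2-(1+\eta)\epsilon_n)OPT$, whatever fixed or adaptive orders they use.*

For $\alpha=2-\epsilon$ with $\epsilon\to0$, we have $\ell=O(\epsilon)$ and $\kappa=\epsilon^2/8+O(\epsilon^3)$. Take $\epsilon=(1-\eta)\epsilon_n$. Then $\ell\sqrt n=O(\sqrt{\ln T})$, and Theorem 4 gives $p_n(\alpha)=T^{-(1-\eta)^2+o(1)}$. So $(1-p_n(\alpha))^T\to0$, which is (a). In (b), Theorem 1 shows that each run falls below the stated weight with probability at most $T^{-(1+\eta)^2+o(1)}$, and we sum over the runs. □

When $T=n^c$ for a constant $c>0$, the factor $2-(1-o(1))\epsilon_n$ is also achieved in expectation. Indeed, by using the last run whenever the others all fail, we get an expected factor of at most $\alpha+2(1-p_n(\alpha))^{T-1}=\alpha+o(\epsilon_n)$.

## 6 Adaptive Orders and Hypergraphs

The expected factor survives two natural changes to the algorithm. We show that the constant probability of success survives neither.

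An adaptive order can imitate a gambler, who keeps betting on a vertex heavy enough to cause failure and plays safely after the first win. This makes Markov's bound the exact worst case.

**Theorem 6** *For $\alpha\ge2$ and $k\ge2$, there are a weighted graph with $3k+1$ vertices and an adaptive order such that*
$$\Pr[w(S)<\alpha\,OPT]\le\frac{\alpha-2}{\alpha-1}+O\Big(\sqrt{\frac{\ln k}{k}}\Big).$$

Let $s=\sqrt{2k\ln k}$ and $R=(\alpha-1)k+s$. The graph is complete bipartite. One side $C$ has $k$ vertices of weight 1. The other has $k$ *reserve* vertices of weight 1, vertices $y_1,\dots,y_k$ with $w(y_j)=R-j$, and a vertex $z$ of weight $\alpha k$. Thus $OPT=k$.

As long as no $y_i$ has been taken and $j\ge1$ vertices of $C$ remain, flip one of them against $y_j$. The probability that no $y_i$ is ever taken is
$$\prod_{j=1}^k\frac{R-j}{R-j+1}=1-\frac kR\le\frac{\alpha-2}{\alpha-1}+\frac sk.$$
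If $y_j$ is taken, run the duel of the $j$ remaining vertices of $C$ with the reserves, and then finish in any order. Fewer than $j-s$ reserves are taken only if $j$ heads occur in at most $2j-s$ fair tosses. By Hoeffding's inequality this has probability at most $e^{-s^2/(4k)}=k^{-1/2}$. Otherwise, since $S$ contains $C$ or $z$, we have $w(S)\ge(R-j)+(j-s)+k=\alpha k$. □

The second change is to let each edge have $d$ vertices, as in the set cover problem mentioned at the end of [9]. A flip takes one of them, with probability proportional to $1/w(v)$, and the expected factor is $d$ (see [1]). When $d\ge3$, a fixed order can carry out a gambler's doubling strategy.

**Theorem 7** *For every $d\ge3$ and $\eta>0$, there are a weighted $d$-uniform hypergraph and a fixed order such that $\Pr[w(S)\le d\cdot OPT]<\eta$.*

Fix an integer $J$, and let $M\to\infty$. A *group* is a set of vertices of weight $1/M$ each. A *block* on $d$ disjoint sets consists of all edges with one vertex in each set, listed consecutively. It ends when one of the sets is exhausted. The first set of every block will be a *cover group*, and no other set of a block will meet a cover group. The union $C$ of the cover groups is therefore a cover. When we name fewer than $d$ sets, the others are fresh groups with the same original weight as the first.

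The number of blocks and the weights of the groups will not depend on $M$. Within a block all groups are equally likely to be chosen at each flip. So the difference between the numbers of vertices taken from two of them is a martingale with $O(M)$ bounded steps. Hence, outside an event of probability $o(1)$, all groups in each block lose the same weight up to $o(1)$. We ignore that event.

We need a *doubling step*. Suppose a cover group $U$ of original weight $s$ has weight $x$ left untaken. Take fresh groups $Y,Y'$ of weight $s$ each and a fresh cover group $U'$ of weight $2s$. List the block $(U,Y,Y')$ and then the block $(U',Y\cup Y')$. The first leaves $2s-2x+o(1)$ in $Y\cup Y'$, so the second leaves $2x+o(1)$ in $U'$.

For $j=1,\dots,J$, take a cover group $U_j$ and a group $X_j$, each of weight $2^j$, and a single vertex $y_j$ of weight $2^{j+1}$. Stage $j$ begins with the *bet* $(U_j,X_j,\{y_j\})$. If $j<J$, it continues with $2J$ successive doubling steps, starting from $U_j$ and ending in a group $U_j^*$, and then the block $(U_j^*,X_{j+1})$. After the last stage, list one block $(U)$ for each cover group $U$. These exhaust $C$ up to weight $o(1)$.

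Let $x_j\le2^j$ be the weight that $U_j$ loses in its bet. A bet has $d-1$ groups and every other block has $d$, so

$$w(S)=d\,w(C)+\sum_{j:\,y_j\in S}2^{j+1}-\sum_{j=1}^Jx_j+o(1).\tag{10}$$

Say that bet $j$ is *lost* if $y_j$ is not taken, and *won* if $y_j$ is taken while $U_j$ still has weight at least $2^{-J}$.

Suppose $X_j$ is intact up to $o(1)$ when its bet begins, as $X_1$ is. Each flip takes $y_j$ with probability $(1+o(1))/((d-1)2^{j+1}M)$. Unless this happens, the bet lasts $(d-1)(2^j+o(1))M$ flips. So it is lost with probability $e^{-1/2}+o(1)$, and is neither won nor lost with probability at most $2^{-J}/2^{j+1}+o(1)$. If it is lost, then $U_j$ and hence $U_j^*$ have only $o(1)$ left, and $X_{j+1}$ is again intact up to $o(1)$. Therefore, with probability at least $1-e^{-J/2}-2^{-J}-o(1)$, some bet $j$ is won after all earlier bets were lost.

In that case, if $j<J$, the group $U_j^*$ has at least $2^J-o(1)$ left, and it exhausts $X_{j+1}$ up to $o(1)$. Then $x_{j+1}=o(1)$, so $U_{j+1}$ keeps more than $2^{-J}$, and the same happens at every later stage. By (10),

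$$w(S)-d\,w(C)\ \ge\ 2^{j+1}-(2+4+\dots+2^j)-o(1)=2-o(1).$$

Since $OPT\le w(C)$, the theorem follows on choosing first $J$ and then $M$ large. □

## 7 Remarks and Conclusion

With a fixed order, $\lceil2.2\ln(1/\delta)\rceil$ runs of algorithm W give a factor strictly below two with probability at least $1-\delta$, regardless of the graph and its weights. By conditioning, this also holds for a random order chosen independently of the flips. Theorem 6 shows that no argument which applies equally to adaptive orders, as the proof of the expected factor does, can give such a bound.

Pitt's expectations about iteration were correct. A fixed improvement on the factor two takes exponentially many runs, and $n^c$ runs give $f(n)=\Theta(\sqrt{\log n/n})$. Matching the factor of [2] takes $\exp(n^{1-o(1)})$ runs, as does matching the factor $2-\Theta(1/\sqrt{\log n})$ of Karakostas [6].

For fixed $1<\alpha<2$, our two bounds on $p_n(\alpha)$ differ by a factor $e^{O(\sqrt n)}$, and we have not found its exact value.
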